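# Existence of Regularized Tyler's Scatter Estimators: A Short Proof via Hadamard's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Babu and Palomar gave conditions under which a general penalized cost function for scatter estimation tends to infinity on the boundary of the positive definite cone, so that a shrinkage estimator exists. This paper gives a short proof of their theorem, for arbitrary continuous loss and penalty functions and for targets of any rank. A basis is chosen greedily from a fixed finite set containing the data. Hadamard's inequality for this basis bounds the determinant term, and integrating the hypotheses bounds all the other terms. The resulting inequality holds on the whole cone. No eigenvectors, subsequences or geodesic convexity are used. The exact existence conditions for Wiesel's estimator and for the Kullback-Leibler penalized estimator follow.

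## I. Introduction

Covariance matrices in array processing and finance must often be estimated from a few heavy-tailed observations. Tyler's estimator [1] copes with heavy tails, but it requires more samples than dimensions. Shrinkage versions were introduced to lift this requirement [2]–[4]. When such an estimator is defined by minimizing a penalized cost, the first question is whether the minimum is attained.

Sun, Babu and Palomar answered this question for a large family of costs [5, Theorem 3]. Their proof follows Kent and Tyler [6], [7]. It diagonalizes the matrix, splits the eigenvalues into diverging, bounded and vanishing groups, and multiplies asymptotic estimates in five boundary regimes. The eigenvectors are held fixed in these estimates, so a further argument is needed when they move.

Other existence proofs cover subfamilies. Tyler's loss with a trace penalty is treated in [8], [9]. For geodesically convex costs it suffices to examine slopes along geodesic rays [10], [11]; see [12] for recent results in that setting. The theorem of [5], however, assumes neither convexity nor monotonicity.

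In this paper we prove the general theorem with the eigenbasis replaced by a basis of shortest vectors, drawn from the samples, the columns of the targets and the coordinate vectors. Only finitely many such bases exist, so every constant is automatically uniform. One inequality then covers all the ways of approaching the boundary. The only outside tools are the triangle inequality and Hadamard's inequality, which says that the absolute determinant of a square matrix is at most the product of the Euclidean lengths of its columns.

The closest arguments we know concern Brascamp-Lieb inequalities. Bennett, Carbery, Christ and Tao [13, Section 5], and later Bennett, Bez, Flock and Lee [14, Section 2], combine a greedy selection, Hadamard's inequality and telescoping. They select among eigenvectors, and they need compactness of the set of orthonormal bases to obtain uniform constants. Bases made of data vectors appear in the rank-one theory of Barthe [15] and of Carlen, Lieb and Loss [16], through the basis polytope. The greedy rule and the integration over level sets used here are classical devices of matroid optimization [17], [18]. Treating vectors and matrices as terms of the same kind follows [10]. Our contribution is the direct proof obtained by applying these devices to the Mahalanobis lengths of the data.

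Section II recalls Tyler's cost and shows why eigenvectors are inconvenient. Section III states the theorem and applies it to the two shrinkage estimators. Section IV concludes, and the Appendix contains the complete proof of the theorem.

### Notation

$\mathbb S_{++}^K$ is the set of real symmetric positive definite $K\times K$ matrices. A subspace $S\subseteq\mathbb R^K$ is *proper* if $0<\dim S<K$. For a vector or matrix $B$ with $K$ rows, $B\subseteq S$ means that every column of $B$ lies in $S$, and

$$\|B\|_\Sigma=\|\Sigma^{-1/2}B\|_F=\sqrt{\operatorname{Tr}(B^T\Sigma^{-1}B)}.$$

We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

A function *tends to $+\infty$ on the boundary* of $\mathbb S_{++}^K$ if it does so along every sequence with $\lambda_{\max}\to+\infty$ or $\lambda_{\min}\to0$. Equivalently, on each sublevel set the eigenvalues are bounded away from $0$ and $+\infty$. A continuous function with this property has compact sublevel sets and therefore attains its minimum.

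## II. Robust Scatter Estimation

Let $x_1,\dots,x_N\in\mathbb R^K$ be the samples, and let $P_N(S)$ be the fraction of them that lie in $S$. Tyler's estimator minimizes

$$L^{\rm Tyler}(\Sigma)=\frac N2\log\det\Sigma+\frac K2\sum_{i=1}^N\log\left(x_i^T\Sigma^{-1}x_i\right).\tag{1}$$

Near the boundary the two parts of (1) can diverge in opposite directions, so they must be measured on a common scale. Eigenvalues suit the determinant, but they do not determine the size of the quadratic forms.

**Example 1.** Let $K=2$, and let $\Sigma$ have eigenvalues $1$ and $\epsilon^2$. If a unit vector $x$ makes an angle $\theta$ with the first eigenvector, then

$$x^T\Sigma^{-1}x=\cos^2\theta+\epsilon^{-2}\sin^2\theta.$$

For fixed $\theta$ and $\epsilon\to0$, this has the order of an eigenvalue of $\Sigma^{-1}$. If the eigenvectors rotate so that $\sin^2\theta=\epsilon$, it has order $\epsilon^{-1}$, which matches neither eigenvalue.

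We therefore take the scale from the quadratic forms themselves, and let Hadamard's inequality handle the determinant.

## III. Regularized Scatter Estimation

The conditions of [5] involve two growth exponents.

**Definition 2.** For a continuous function $f:(0,\infty)\to\mathbb R$, let

$$\begin{aligned}a_f&=\sup\{a: s^{a/2}e^{-f(s)}\to0\text{ as }s\to+\infty\},\\ a_f'&=\inf\{a: s^{a/2}e^{-f(s)}\to0\text{ as }s\to0\}.\end{aligned}$$

The values $a_f=+\infty$ and $a'_f=-\infty$ are allowed, with the convention $0\cdot(\pm\infty)=0$. The opposite infinite values are excluded by condition (iii) below.

The idea of the proof is as follows. Given $\Sigma$, choose $K$ independent vectors, shortest first in the norm $\|\cdot\|_\Sigma$. Up to a bounded factor, each sample and each target has the length of one of these vectors. The chosen vectors below any length threshold span a subspace. The hypotheses, applied to that subspace, say that the cost gains more than it loses at that threshold. It remains to add these gains over all thresholds.

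**Theorem 3** (Sun, Babu and Palomar [5]). *Let $\rho,h_1,\dots,h_M$ be continuous on $(0,\infty)$, let $A_1,\dots,A_M$ be nonzero matrices with $K$ rows, and let $\alpha,\alpha_1,\dots,\alpha_M$ be real. Put $n=N+2\alpha$ and*

$$\tilde L(\Sigma)=\frac n2\log\det\Sigma+\sum_{i=1}^N\rho\left(x_i^T\Sigma^{-1}x_i\right)+\sum_{l=1}^M\alpha_lh_l\left(\operatorname{Tr}(A_l^T\Sigma^{-1}A_l)\right).\tag{2}$$

*Write $a_l,a_l'$ for the exponents of $\alpha_lh_l$. Suppose that*

*(i) every $x_i$ is nonzero;*

*(ii) every proper subspace $S$ satisfies*

$$a_\rho N\bigl(1-P_N(S)\bigr)+\sum_{A_l\not\subseteq S}a_l>n(K-\dim S),\tag{3}$$

$$a'_\rho NP_N(S)+\sum_{A_l\subseteq S}a'_l<n\dim S;\tag{4}$$

*(iii) $a'_\rho N+\sum_la'_l<nK<a_\rho N+\sum_la_l$.*

*Then $\tilde L$ tends to $+\infty$ on the boundary of $\mathbb S_{++}^K$. In particular, it has a positive definite minimizer.*

*Proof:* The proof is given in the Appendix. ∎

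**Remark 4.** The appendix of [5] arrives at (3) and (4), then divides by $a_\rho N$ and $a'_\rho N$ to state them as upper bounds on $P_N(S)$. The two forms agree for positive finite denominators. They also agree for zero denominators, when the quotient is read as $\pm\infty$ according to the sign of its numerator. For $a_\rho=+\infty$, the first bound of [5] implies (3).

If $a'_\rho<0$, division reverses (4), so the undivided form must be kept. Indeed, for $K\ge2$ let $u$ span a line containing no $x_i$ and no $A_l$. The unreversed bound on this line would force $n<0$, and then $\tilde L(I+tuu^T)\to-\infty$ as $t\to+\infty$.

We now recover the results of [5] on the two shrinkage estimators. From here to the end of the section the samples are nonzero and $T\succ0$ is the target. The relevant condition is

$$P_N(S)<\frac{(1+\alpha_0)\dim S}{K}\quad\text{for every proper subspace }S.\tag{5}$$

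For samples in general position and $K\geq2$, it reads $N>K/(1+\alpha_0)$.

Both applications have $\rho(s)=\frac K2\log s$, $n=(1+\alpha_0)N$, $M=1$ and $A_1=T^{1/2}$. Thus $a_\rho=a'_\rho=K$ and no proper subspace contains $A_1$, so (4) is exactly (5).

### A. Wiesel's Penalty

For $\alpha_0\ge0$, the cost of [4] is

$$L^{\rm Wiesel}(\Sigma)=L^{\rm Tyler}(\Sigma)+\frac{\alpha_0N}2\left(K\log\operatorname{Tr}(\Sigma^{-1}T)+\log\det\Sigma\right).$$

It is constant on each ray $\{c\Sigma:c>0\}$. Its stationary points are the solutions of

$$(1+\alpha_0)\Sigma=\frac KN\sum_{i=1}^N\frac{x_ix_i^T}{x_i^T\Sigma^{-1}x_i}+\frac{\alpha_0KT}{\operatorname{Tr}(\Sigma^{-1}T)}.\tag{6}$$

**Corollary 5.** *Under (5), $L^{\rm Wiesel}$ has a global minimizer, which solves (6). This includes Tyler's estimator, for which $\alpha_0=0$.*

*Proof:* Add the nonnegative term $\left(\log\operatorname{Tr}(\Sigma^{-1}T)\right)^2$ to the cost. The sum has the form (2) with $\alpha_1h_1(s)=\frac{\alpha_0NK}{2}\log s+(\log s)^2$. Then $a_1=+\infty$ and $a_1'=-\infty$, so (3) and (iii) hold, and Theorem 3 gives a minimizer of the sum. The added term vanishes at one point of every ray, so this minimizer also minimizes $L^{\rm Wiesel}$. ∎

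The next proposition uses the arguments of [5] and is included for completeness.

**Proposition 6.** *Let $\alpha_0>0$. If (6) has a positive definite solution, then all such solutions are proportional and (5) holds.*

*Proof:* After a linear change of coordinates, $I$ is a solution. Suppose that $\Sigma$ is a solution not proportional to $I$, with largest eigenvalue $\lambda$. Then $x_i^T\Sigma^{-1}x_i\ge x_i^Tx_i/\lambda$ and $\operatorname{Tr}(\Sigma^{-1}T)>\operatorname{Tr}(T)/\lambda$. Comparing (6) at $\Sigma$ and at $I$ gives $\Sigma\prec\lambda I$, a contradiction.

Next, let $P$ be the orthogonal projector onto a proper subspace $S$. Multiplying (6) at $I$ by $P$ and taking traces gives

$$(1+\alpha_0)\dim S=\frac KN\sum_{i=1}^N\frac{x_i^TPx_i}{x_i^Tx_i}+\alpha_0K\frac{\operatorname{Tr}(PT)}{\operatorname{Tr}(T)}>KP_N(S).\qquad∎$$

### B. The Kullback-Leibler Penalty

For $\alpha_0>0$, the second cost is

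$$L^{\rm KL}(\Sigma)=L^{\rm Tyler}(\Sigma)+\frac{\alpha_0N}2\left(\operatorname{Tr}(\Sigma^{-1}T)+\log\det\Sigma\right),$$

with stationarity equation

$$(1+\alpha_0)\Sigma=\frac KN\sum_{i=1}^N\frac{x_ix_i^T}{x_i^T\Sigma^{-1}x_i}+\alpha_0T.\tag{7}$$

**Corollary 7.** *Equation (7) has a positive definite solution if and only if (5) holds. The solution is unique, it minimizes $L^{\rm KL}$, and its positive multiples are the solutions of (6).*

*Proof:* Here $a_1=+\infty$ and $a'_1=0$. So (3) holds, and (iii) reduces to $KN<(1+\alpha_0)KN$. Under (5), Theorem 3 gives a minimizer, which solves (7).

As in [8], multiplying (7) by $\Sigma^{-1}$ and taking traces gives $\operatorname{Tr}(\Sigma^{-1}T)=K$. The solutions of (7) are therefore exactly the solutions of (6) with this normalization. Proposition 6 gives the remaining claims. ∎

## IV. Conclusion

We have proved the existence theorem of Sun, Babu and Palomar by working in a greedy basis drawn from a fixed finite set. The single inequality (13) below replaces the asymptotic analysis of the boundary regimes, and its constants do not depend on the matrix. The scale-invariant estimators of Tyler and Wiesel follow from the statement of the theorem, without reopening its proof.

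## Appendix: Proof of Theorem 3

Throughout, $C$ denotes a finite constant that is independent of $\Sigma$ and may change from line to line.

*Step 1: The hypotheses.* List the pairs $(x_i,\rho)$ and $(A_l,\alpha_lh_l)$ together as $(B_j,f_j)$, $1\le j\le m$. Sums over $j$ always have this range. Then

$$\tilde L(\Sigma)=\frac n2\log\det\Sigma+\sum_jf_j\left(\|B_j\|_\Sigma^2\right).$$

Condition (iii) is (3) for $S=\{0\}$ together with (4) for $S=\mathbb R^K$. All these strict inequalities depend on $S$ only through $\dim S$ and $\{j:B_j\subseteq S\}$, so there are finitely many of them. We can therefore fix real numbers $b_j<a_{f_j}$, $b'_j>a'_{f_j}$ and $\delta>0$ such that every subspace $S$ satisfies

$$\sum_{B_j\not\subseteq S}b_j\ge(n+\delta)(K-\dim S),\qquad\sum_{B_j\subseteq S}b'_j\le(n-\delta)\dim S.\tag{8}$$

(For $S=\mathbb R^K$ in the first inequality, and $S=\{0\}$ in the second, both sides are zero.)

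By Definition 2, $f_j(e^{2t})-b_jt\to+\infty$ as $t\to+\infty$, and $f_j(e^{2t})-b'_jt\to+\infty$ as $t\to-\infty$. Since $f_j$ is continuous,

$$f_j(e^{2t})\ge b_jt^+-b'_jt^--C\qquad\text{for all }t\in\mathbb R.\tag{9}$$

*Step 2: A greedy basis.* Put $B_0=I$, and let $E$ be the finite set of columns of $B_0,B_1,\dots,B_m$. Fix $\Sigma\succ0$. For $k=1,\dots,K$, choose $v_k\in E$ outside $\operatorname{span}(v_1,\dots,v_{k-1})$ with $\|v_k\|_\Sigma$ as small as possible. Set

$$t_k=\log\|v_k\|_\Sigma,\qquad V=[v_1,\dots,v_K].$$

Then $t_1\le\dots\le t_K$, and $V$ belongs to a finite set of invertible matrices that does not depend on $\Sigma$. Hadamard's inequality for $\Sigma^{-1/2}V$ gives

$$D:=\frac12\log\det\Sigma+\sum_kt_k\ \ge\ \log|\det V|\ \ge\ -C.\tag{10}$$

For $0\le j\le m$, let $k$ be the least index with $B_j\subseteq\operatorname{span}(v_1,\dots,v_k)$, and put $\tau_j=t_k$. Then

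$$\tau_j\le\log\|B_j\|_\Sigma\le\tau_j+C.\tag{11}$$

The lower bound holds because some column of $B_j$ was a candidate when $v_k$ was chosen. For the upper bound, write $B_j=\sum_{i\le k}v_ic_i^T$, where $c_i^T$ is the $i$th row of $V^{-1}B_j$. The triangle inequality gives $\|B_j\|_\Sigma\le e^{t_k}\sum_i\|c_i\|_2$, and the last sum takes only finitely many values.

*Step 3: Integration.* For $t\in\mathbb R$, apply (8) to $S=\operatorname{span}\{v_k:t_k\le t\}$. Since $B_j\subseteq S$ exactly when $\tau_j\le t$, we obtain

$$\sum_jb_j\mathbf 1_{\{\tau_j>t\}}\ge(n+\delta)\sum_k\mathbf 1_{\{t_k>t\}},\qquad\sum_jb'_j\mathbf 1_{\{\tau_j\le t\}}\le(n-\delta)\sum_k\mathbf 1_{\{t_k\le t\}}.$$

Integrate the first inequality over $t>0$ and the second over $t<0$, and subtract:

$$\sum_j\left(b_j\tau_j^+-b'_j\tau_j^-\right)\ge n\sum_kt_k+\delta\sum_k|t_k|.\tag{12}$$

The right side of (9) is Lipschitz in $t$. Hence (9) and (11) give $f_j(\|B_j\|_\Sigma^2)\ge b_j\tau_j^+-b'_j\tau_j^--C$, whatever the signs of $b_j$ and $b'_j$. Summing over $j$ and using (12),

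$$\boxed{\ \tilde L(\Sigma)\ \ge\ nD+\delta\sum_{k=1}^K|t_k|-C.\ }\tag{13}$$

*Step 4: Sublevel sets.* If $K\ge2$, some line contains no $B_j$, and the second inequality of (8) for that line gives $n\ge\delta>0$. If $K=1$, then $D=\log|\det V|$ is bounded. In either case, (10) and (13) show that $D$ and all the $t_k$ are bounded on each sublevel set of $\tilde L$.

On such a set, $\det\Sigma$ is bounded by the definition of $D$, and $\operatorname{Tr}(\Sigma^{-1})=\|B_0\|_\Sigma^2$ is bounded by (11). The trace bound keeps every eigenvalue of $\Sigma$ away from $0$. The determinant bound then keeps every eigenvalue away from $+\infty$. ∎
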